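\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\large\bf Triple exponential boundary stabilization, and its optimality,\\ for the stochastic beam equation with constant multiplicative noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how fast a beam $dy_t+y_{xxxx}dt=(\alpha y+\beta y_t)dB$, clamped at one end, can be brought towards rest by adapted, square integrable controls of displacement and slope at the other end. For all constants $(\alpha,\beta)\ne(0,0)$, the mean square decay $\exp(-\exp\exp(ct))$ is attainable. No nonzero state can be steered to rest, or made to decay faster than $\exp(-\exp\exp(Ct))$. The constants $c\le C$ do not depend on the noise. We obtain two-sided bounds of matching form for the cost of reaching accuracy $\varepsilon$ in a fixed time, and the same decay law for plates controlled on the whole boundary. Order four is critical: the corresponding equations of order $6,8,\dots$ are null controllable in any time by boundary controls alone.
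\end{abstract}

\section{Introduction}

Let $I=(0,1)$ and $\alpha,\beta\in\mathbb R$. The subject of this paper is the controlled stochastic beam
\begin{equation}\label{beam}
\begin{cases}
dy_t+y_{xxxx}\,dt=(\alpha y+\beta y_t)\,dB(t)&\text{in }(0,\infty)\times I,\\
y(0,t)=0,\quad y_x(0,t)=0&\text{in }(0,\infty),\\
y(1,t)=h_0(t),\quad y_x(1,t)=h_1(t)&\text{in }(0,\infty),\\
y(x,0)=y_0(x),\quad y_t(x,0)=y_1(x)&\text{in }I.
\end{cases}
\end{equation}
Here $B$ is a real Brownian motion and $h=(h_0,h_1)$ is an adapted control. The noise models fluctuations in the stiffness of a foundation and in viscous friction.

Without noise, the beam can be stopped in an arbitrarily short time; see \cite{KL,Li}. With the stabilization and control of stochastic beams in view, Zhen, He, Xu and Yang \cite{ZHXY} studied Carleman and observability estimates for the clamped beam with additive noise. They observe $y_{xx}$ and $y_{xxx}$ at one end, which are the quantities dual to the controls in \eqref{beam}. Yu and Zhang \cite{YZ} showed that the classical stochastic beam is not exactly controllable to random targets. They proved exact controllability for a refined model with further controls in the diffusion terms, acting on the whole beam, and L\"u and Wang \cite{LW1} extended this to plates. These results do not say whether boundary controls alone can stop \eqref{beam}, or how fast they can stabilize it.

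More is known for the stochastic heat equation with no control in the diffusion. It is null controllable when the noise coefficient does not depend on $x$ (L\"u \cite{Lu}; see also \cite{HLP}) and, on a torus, when the coefficient is analytic in $x$ (L\"u and Wang \cite{LW2}). Huang and Liu \cite{HL} recently found a counterexample with a smooth coefficient supported away from the control region. This suggests that constant coefficients should be harmless in \eqref{beam}. We prove that they are not, and find the decay law that replaces null controllability.

We fix some notation. The filtration $\{\mathcal F_t\}$ is the augmented natural filtration of $B$, so initial data are deterministic. For a random element $X$ of a Hilbert space $H$, we write $\|X\|_H=(\E|X|_H^2)^{1/2}$. The space $L^2_{\mathcal F}(0,T;H)$ consists of the progressively measurable processes that are square integrable on $(0,T)\times\Omega$. We write $Y=(y,y_t)$, $Y_0=(y_0,y_1)$, and
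\[
\cH_\nu=\{y\in H^\nu(I):y^{(i)}(0)=0\text{ for }0\le i<\nu\}\times L^2(I),\qquad
\cH=\cH_2,\qquad \cW=H^{-2}(I)\times H^{-4}(I).
\]
The letters $c,C$ denote positive constants independent of $\alpha,\beta$. The letter $K$ denotes constants that may depend on $\alpha,\beta$. Solutions of \eqref{beam} for arbitrary square integrable controls are constructed in Section \ref{s2}.

Our main result is as follows.

\begin{theorem}[Optimal Decay]\label{T1}
There are absolute constants $0<c_*\le C_*$ such that the following holds whenever $(\alpha,\beta)\ne(0,0)$.

{\rm(i)} For each $Y_0\in\cH$ there is a control $h\in L^2_{\mathcal F}(0,\infty;\mathbb R^2)$, linear in $Y_0$ and of norm at most $K\|Y_0\|_\cH$, such that
\[
\|Y(t)\|_{\cH}\le K\exp\big(-\exp\exp(c_*t)\big)\|Y_0\|_\cH\qquad\text{for all }t\ge0.
\]

{\rm(ii)} If $Y_0\in\cH\setminus\{0\}$ and $h\in L^2_{\mathcal F}(0,\infty;\mathbb R^2)$, then $\|Y(t)\|_\cW>0$ for every $t>0$, and
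\[
\|Y(t)\|_{\cW}\ge\exp\big(-\exp\exp(C_*t)\big)\qquad\text{for all sufficiently large }t.
\]
\end{theorem}

For a fixed horizon $T$, define
\[
\mathcal C(T,\varepsilon)=\sup_{\|Y_0\|_\cH\le1}\ \inf\big\{\|h\|_{L^2_{\mathcal F}(0,T;\mathbb R^2)}:\ \|Y(T)\|\le\varepsilon\big\},
\]
where $Y(T)$ may be measured either in $\cH$ or in $\cW$.

\begin{theorem}[Cost of Approximate Null Control]\label{T2}
Let $(\alpha,\beta)\ne(0,0)$ and $T>0$. For both choices of norm and all sufficiently small $\varepsilon>0$,
\[
\exp\Big(\big(\log\tfrac1\varepsilon\big)^{\exp(-C_*T)}\Big)\le\mathcal C(T,\varepsilon)\le
\exp\Big(\big(\log\tfrac1\varepsilon\big)^{\exp(-c_*T)}\Big).
\]
\end{theorem}

To see the role of the order four, consider for an integer $\nu\ge2$ the system
\begin{equation}\label{high}
\begin{cases}
dy_t+(-1)^\nu\partial_x^{2\nu}y\,dt=(\alpha y+\beta y_t)\,dB(t),\qquad Y(0)=Y_0,\\
\partial_x^iy(0,t)=0,\quad\partial_x^iy(1,t)=h_i(t),\qquad 0\le i<\nu.
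\end{cases}
\end{equation}

\begin{definition}\label{def}
A finite energy solution of \eqref{high} on $[0,T]$ is an adapted process $Y\in C([0,T];L^2(\Omega;\cH_\nu))$ such that $y(t)=y_0+\int_0^ty_t\,ds$ and, for all $\varphi\in H_0^\nu(I)$,
\[
(y_t(t),\varphi)=(y_1,\varphi)-\int_0^t(\partial_x^\nu y,\partial_x^\nu\varphi)\,ds+\int_0^t(\alpha y+\beta y_t,\varphi)\,dB(s).
\]
Its controls are the traces $h_i(t)=\partial_x^iy(1,t)$. They satisfy $\|h(t)\|_{\mathbb R^\nu}\le C\|Y(t)\|_{\cH_\nu}$.
\end{definition}

\begin{theorem}[Null Controllability above Order Four]\label{T3}
Let $\nu\ge3$, $\alpha,\beta\in\mathbb R$ and $0<T\le1$. For every $Y_0\in\cH_\nu$, system \eqref{high} has a finite energy solution with $Y(T)=0$ almost surely and
\[
\|h\|_{L^2_{\mathcal F}(0,T;\mathbb R^\nu)}\le\exp\big(KT^{-1/(\nu-2)}\big)\|Y_0\|_{\cH_\nu},\qquad K=K(\nu,\alpha,\beta).
\]
\end{theorem}

Finally, let $\mathcal O\subset\mathbb R^n$ be a bounded connected Lipschitz domain, and consider the plate
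\begin{equation}\label{plate}
dy_t+\Delta^2y\,dt=(\alpha y+\beta y_t)\,dB(t).
\end{equation}
Finite energy solutions are defined as above, with values in $H^2(\mathcal O)\times L^2(\mathcal O)$. The controls are the traces of $y$ and its normal derivative on all of $\partial\mathcal O$.

\begin{theorem}[Plates]\label{T4}
There are $c,C>0$, depending only on $\mathcal O$, such that the following holds whenever $(\alpha,\beta)\neq(0,0)$. Norms are taken in $H^2(\mathcal O)\times L^2(\mathcal O)$.

{\rm(i)} Every $Y_0$ is the initial value of a finite energy solution of \eqref{plate} satisfying $\|Y(t)\|\le K\exp(-\exp\exp(ct))\|Y_0\|$ for all $t\ge0$.

{\rm(ii)} A finite energy solution with $Y_0\ne0$ has $\|Y(t)\|>0$ at all times. If it is defined on $[0,\infty)$ and $\|Y(t)\|$ grows at most exponentially, then $\|Y(t)\|\ge\exp(-\exp\exp(Ct))$ for large $t$.
\end{theorem}

\begin{remark}
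The following heuristic explains the rates. A wave with wave number $k$ crosses the beam in time about $1/k$ and can then be absorbed. Meanwhile the noise reflects a fraction of it that is polynomial in $1/k$. The resulting decay rate is $k\log k$, while acting this fast on all lower wave numbers costs $e^{Ck}$. Hence accuracy $e^{-k}$ takes time $\int^k d\xi/(\xi\log\xi)=\log\log k$. For \eqref{high} the integrand is $1/(\xi^{\nu-1}\log\xi)$, which is integrable at infinity exactly when $\nu>2$.
\end{remark}

\begin{remark}
Optimality refers to the form of the decay and of the cost. We do not identify the best constants $c_*$ and $C_*$. The control construction uses that $\alpha$ and $\beta$ do not depend on $x$.
\end{remark}

The positive results use an iteration in the spirit of Lebeau and Robbiano \cite{LR}. The beam has no dissipation, so the control must supply it without exciting the low modes again. This is achieved by a filter that is local up to an exponentially small error.

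For the negative results, we test the equation against a heat kernel with complex time. This turns the beam into a stochastic wave equation on a short interval. Transmutations between equations of different types are a familiar tool in deterministic control; see Miller \cite{Mi}. That noise can create continuation properties for waves was shown by L\"u and Liao \cite{LL}. The closest argument is that of \cite{HL}, which also balances polynomial losses against Gaussian tails and rests on the divergence of $\int d\xi/(\xi\log\xi)$. There, the support of the noise coefficient keeps the test functions away from the control, and positivity of the heat semigroup prevents cancellation. Neither is available here. Their place is taken by the reversal of the direction of propagation by the noise.

Section \ref{s2} contains preliminaries, and Section \ref{s3} constructs the filter. The controls are built in Section \ref{s4}. Section \ref{s5} proves a local backward uniqueness estimate, from which the lower bounds are derived in Section \ref{s6}.

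\section{Eigenfunctions and Existence}\label{s2}

In Sections \ref{s2}--\ref{s4}, constants may depend on $\nu$. On an interval $(0,\ell)$, let $\Lambda=(-1)^\nu\partial_x^{2\nu}$ with domain $H^{2\nu}\cap H_0^\nu$. Let $\phi_j$ be a real orthonormal basis of eigenfunctions, with eigenvalues $k_j^{2\nu}$, $0<k_1\le k_2\le\cdots$. We use only $\ell=1$ and $\ell=3$. The next lemma is classical, and we recall its proof.

\begin{lemma}\label{eig}
For large $j$ we have $k_{j+1}-k_j\ge c$ and $\sup|\phi_j^{(i)}|\le C_ik_j^i$. Moreover, $\int_J\phi_j^2\,dx\to|J|/\ell$ for every subinterval $J$.
\end{lemma}

\begin{proof}
The roots of $\zeta^{2\nu}=(-1)^\nu$ are $\pm i$ and $\nu-1$ points on each side of the imaginary axis. So an eigenfunction has the form
\[
b_+e^{ikx}+b_-e^{-ikx}+\sum_{\re\zeta<0}b_\zeta e^{k\zeta x}+\sum_{\re\zeta>0}b_\zeta e^{k\zeta(x-\ell)},\qquad b_-=\overline{b_+}.
\]
Normalize the coefficient vector to have length one. Up to $O(e^{-ck})$, the $\nu$ conditions at $0$ form an invertible Vandermonde system that gives $b_-$ and the $b_\zeta$ with $\re\zeta<0$ as fixed multiples of $b_+$. Likewise, the conditions at $\ell$ give $b_-e^{-ik\ell}$ and the other $b_\zeta$ as fixed multiples of $b_+e^{ik\ell}$. Hence $|b_+|\ge c$, and both $b_-/b_+$ and $e^{2ik\ell}$ converge as $k=k_j\to\infty$.

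The two sums are $O(k^{-1/2})$ in $L^2$, which gives the assertions on $\phi_j$. Each $k_j$ lies within $o(1)$ of a fixed arithmetic progression. Two eigenfunctions attached to the same term of the progression would be asymptotically parallel, contrary to orthogonality. This proves the gap.
\end{proof}

Take $\nu=2$ and $\ell=1$. For $h\in L^2_{\mathcal F}(0,T;\mathbb R^2)$, the solution of \eqref{beam} is defined by transposition as $y=\sum_jc_j\phi_j$, where $c_j(0)=(y_0,\phi_j)$, $c_j'(0)=(y_1,\phi_j)$ and
\begin{equation}\label{modes}
dc_j'=\big(-k_j^4c_j+h_0\phi_j'''(1)-h_1\phi_j''(1)\big)dt+(\alpha c_j+\beta c_j')\,dB.
\end{equation}

\begin{lemma}\label{wp}
This solution belongs to $C([0,T];L^2(\Omega;\cW))$ and satisfies the first line of \eqref{beam} when tested against $C_c^\infty(I)$. Moreover,
\begin{equation}\label{apriori}
\sup_{t\le T}\|Y(t)\|_\cW\le Ke^{KT}\big(\|Y_0\|_\cH+\|h\|_{L^2_{\mathcal F}(0,T;\mathbb R^2)}\big).
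\end{equation}
A finite energy solution coincides with the solution defined by its traces.
\end{lemma}

\begin{proof}
Put $E_j=\E(|c_j'|^2+k_j^4|c_j|^2)$. It\^o's formula, Gronwall's inequality and Lemma \ref{eig} give $E_j(t)\le e^{Kt}(E_j(0)+Ck_j^6\|h\|^2)$. Multiplying by $k_j^{-8}$ and summing, we get uniform convergence in $H^{-2}\times D(\Lambda)'$, and \eqref{apriori}.

The expansion of $\varphi\in C_c^\infty(I)$ converges in $C^\infty(\overline I)$. Hence the control terms cancel when \eqref{modes} is summed against the coefficients of $\varphi$. Finally, taking $\varphi=\phi_j$ in Definition \ref{def} and integrating by parts yields \eqref{modes}.
\end{proof}

\section{An almost local filter}\label{s3}

Let $\widetilde I=(0,3)$, and let $\Lambda$ act on $\widetilde I$. In this section $\nu\ge1$. The next lemma represents any function on $I$, up to a small error, as the output of a filter that nearly annihilates the low modes.

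\begin{lemma}\label{filter}
There is $\lambda\ge\nu$ with the following property. For every large integer $m$, set
\[
\mu=\lambda m,\qquad\Theta=(8\lambda)^{2\nu m},\qquad F_m=\Lambda^m(\Lambda+\mu^{2\nu})^{-m}.
\]
Then $0\le F_m\le1$, and:

{\rm(a)} On the span of the $\phi_j$ with $k_j\le m/32$, the norm of $F_m$ is at most $e^{-2m}/\Theta$.

{\rm(b)} If $f$ is supported in $[2,3]$, then $\|F_mf\|_{L^2(I)}\le e^{-2m}\Theta^{-1}\|f\|_{L^2(\widetilde I)}$.

{\rm(c)} There is a linear operator $L_m$ such that $L_m-1$ maps $L^2(\widetilde I)$ into $D(\Lambda)$, and
\[
\|(L_m-1)f\|_{H^{2\nu}(\widetilde I)}\le\Theta\|f\|_{L^2(\widetilde I)},\qquad
\|(F_mL_m-1)f\|_{H^{2\nu}(I)}\le e^{-2m}\|f\|_{L^2(\widetilde I)}.
\]
\end{lemma}

\begin{proof}
Unmarked norms are those of $L^2(\widetilde I)$. Put $R=\mu^{2\nu}(\Lambda+\mu^{2\nu})^{-1}$ and $S=1-R$, so that $F_m=S^m$. The norm in (a) is at most $(32\lambda)^{-2\nu m}=4^{-2\nu m}/\Theta$, which proves (a).

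\emph{Step 1: locality.} We use the conjugation argument of Combes and Thomas \cite{CT}. By homogeneity, there is $\epsilon_0>0$ such that
\[
\re(\xi-i\epsilon_0\mu)^{2\nu}+\mu^{2\nu}\ge\tfrac12\mu^{2\nu}\qquad(\xi\in\mathbb R,\ \mu>0).
\]
Let $\psi=e^{-\epsilon_0\mu x}$ and $U=\psi Rf\in H_0^\nu(\widetilde I)$. Testing the equation for $Rf$ against $\psi U$ gives
\[
\int(\partial_x+\epsilon_0\mu)^\nu U\,(\partial_x-\epsilon_0\mu)^\nu U\,dx+\mu^{2\nu}\|U\|^2=\mu^{2\nu}(\psi f,U).
\]
Extend $U$ by zero and apply Plancherel's theorem. We obtain $\|\psi Rf\|\le2\|\psi f\|$, and hence $\|\psi Sf\|\le3\|\psi f\|$. Thus, for $f$ supported in $[2,3]$,
\begin{equation}\label{off}
\|S^jf\|_{L^2(I)}\le3^je^{-\epsilon_0\mu}\|f\|,\qquad
\|RS^jf\|_{H^{2\nu}(I)}\le C\mu^{2\nu}3^{j+1}e^{-\epsilon_0\mu}\|f\|.
\end{equation}
The second bound follows from the first, since $RS^j=S^j-S^{j+1}$ and $\Lambda RS^j=\mu^{2\nu}S^{j+1}$. Now fix $\lambda\ge\nu$ so large that
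\begin{equation}\label{lam}
3(8\lambda)^{2\nu}e^{-\epsilon_0\lambda}\le e^{-3}.
\end{equation}
Then (b) follows from \eqref{off}.

\emph{Step 2: an inverse on $I$.} Choose a smooth $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $[0,2]$ and to $0$ near $3$. Define
\[
Qf(x)=(-1)^\nu\zeta(x)\int_0^x\frac{(x-x')^{2\nu-1}}{(2\nu-1)!}f(x')\,dx',\qquad L=1+\mu^{2\nu}Q,\qquad L_m=L^m.
\]
The operator $Q$ is bounded from $L^2$ to $D(\Lambda)$. The operator $\Xi=\Lambda Q-1$ is bounded on $L^2$, and $\Xi f$ is always supported in $[2,3]$. Since $SL=S+R\Lambda Q=1+R\Xi$, we have the identities
\begin{equation}\label{ident}
F_mL_m-1=\sum_{j=0}^{m-1}RS^j\,\Xi L^j,\qquad L_m-1=\mu^{2\nu}Q\sum_{j=0}^{m-1}L^j.
\end{equation}
The function $|Q^if|$ is bounded pointwise by the $2\nu i$-fold primitive of $|f|$, so $\|Q^i\|\le3^{2\nu i}/(2\nu i)!$. The sequence $(3\mu)^l/l!$ is nondecreasing for $l\le3\mu$, and $2\nu m\le3\mu$. The binomial formula therefore gives, for $j\le m$,
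\[
\|L^j\|\le2^m\frac{(3\mu)^{2\nu m}}{(2\nu m)!}\le2^m(5\lambda)^{2\nu m}\le(4/5)^m\Theta.
\]
By \eqref{off}, \eqref{lam} and \eqref{ident}, the two operator norms in (c) are at most $Cm\mu^{2\nu}(4/5)^m\Theta$ and $Cm\mu^{2\nu}e^{-3m}$. This proves (c) for large $m$.
\end{proof}

\section{Proof of the stabilization and controllability results}\label{s4}

Let $\nu\ge2$. Equip $\cE=H_0^\nu(\widetilde I)\times L^2(\widetilde I)$ with the energy norm, and consider
\begin{equation}\label{ext}
dZ=\big(\cA Z+(0,u)\big)dt+\mathcal NZ\,dB,\qquad
\cA(z,v)=(v,-\Lambda z),\quad\mathcal N(z,v)=(0,\alpha z+\beta v).
\end{equation}
The operator $\cA$ generates a unitary group, and $\mathcal N$ is bounded. Bounded functions of $\Lambda$, acting on both components, commute with $\cA$ and $\mathcal N$. The mild formulation and Gronwall's inequality give
\begin{equation}\label{energy}
\|Z(t)\|_\cE\le K\Big(\|Z(t_0)\|_\cE+\int_{t_0}^t\|u(s)\|_{L^2(\widetilde I)}\,ds\Big),\qquad t_0\le t\le t_0+1.
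\end{equation}
Let $\Pi$ be the projection onto the modes with $k_j>\kappa$.

\begin{lemma}\label{damp}
There is $b=b(\nu)>0$ such that the following holds for large $\kappa$, with $\delta=b\kappa^{1-\nu}$. For every square integrable $\mathcal F_{t_0}$-measurable $Z(t_0)$, there is an adapted force $u$, linear in $Z(t_0)$ and supported in $[2,3]$, such that for $0\le\tau\le1$,
\[
\|Z(t_0+\tau)\|_\cE+\int_{t_0}^{t_0+\tau}\|u\|_{L^2(\widetilde I)}\,dt\le K\|Z(t_0)\|_\cE,\qquad
\|\Pi Z(t_0+\tau)\|_\cE\le K\delta^{\lfloor\tau/\delta\rfloor/4}\|Z(t_0)\|_\cE.
\]
The constant $K$ is independent of $\kappa$ and $t_0$.
\end{lemma}

\begin{proof}
Ingham's inequality \cite{In} states that, if the real numbers $\omega_l$ are at mutual distance at least $\gamma$, then
\[
\int_0^{4\pi/\gamma}\Big|\sum_l a_le^{i\omega_lt}\Big|^2dt\ge\frac c\gamma\sum_l|a_l|^2.
\]
By Lemma \ref{eig}, it applies to the numbers $\pm k_j^\nu$ with $k_j>\kappa$, with $\gamma=c\kappa^{\nu-1}$. Put $\delta=4\pi/\gamma$. Apply the inequality at each $x$ to the velocity of a free deterministic solution in $\Pi\cE$. Then integrate over $(2,3)$, using $\int_2^3\phi_j^2\ge c$. With $\mathcal Bu=(0,\mathbf 1_{(2,3)}u)$, the result is
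\[
\Gamma:=\int_0^\delta e^{-t\cA}\Pi\mathcal B\mathcal B^*\Pi e^{t\cA}\,dt\ge c\delta\qquad\text{on }\Pi\cE.
\]

Let $t_i=t_0+i\delta$. On $[t_i,t_{i+1})$, take the sampled feedback
\[
u(t)=-\mathcal B^*e^{(t-t_i)\cA}\Gamma^{-1}\Pi Z(t_i).
\]
Then $\int_{t_i}^{t_{i+1}}\|u\|^2dt\le C\delta^{-1}\|\Pi Z(t_i)\|^2$, so $\int_{t_i}^{t_{i+1}}\|u\|\,dt\le C\|\Pi Z(t_i)\|$. The process $\Pi Z$ solves \eqref{ext} with force $\Pi u$. Hence $\|\Pi Z(t)\|\le K\|\Pi Z(t_i)\|$ on $[t_i,t_{i+1}]$. The feedback cancels the contribution of the initial value, leaving
\[
\Pi Z(t_{i+1})=\int_{t_i}^{t_{i+1}}e^{(t_{i+1}-t)\cA}\mathcal N\Pi Z(t)\,dB(t).
\]
By It\^o's isometry, $\|\Pi Z(t_{i+1})\|\le K\delta^{1/2}\|\Pi Z(t_i)\|\le\delta^{1/4}\|\Pi Z(t_i)\|$ for large $\kappa$. Iterating, summing the bounds for $u$ and using \eqref{energy} proves the lemma.
\end{proof}

\begin{proposition}\label{step}
There are $C_2,C_3$, depending only on $\nu$, and $m_0=m_0(\nu,\alpha,\beta)$ with the following property. Let $m\ge m_0$ and $\tau_m=C_2m^{2-\nu}/\log m$. Every square integrable, $\mathcal F_{t_0}$-measurable, $\cH_\nu$-valued $Y(t_0)$ is the initial value of a finite energy solution of \eqref{high} on $[t_0,t_0+\tau_m]$, depending linearly on $Y(t_0)$, such that
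\[
\|Y(t_0+\tau_m)\|_{\cH_\nu}\le e^{-m}\|Y(t_0)\|_{\cH_\nu},\qquad
\sup_t\|Y(t)\|_{\cH_\nu}\le e^{C_3m}\|Y(t_0)\|_{\cH_\nu}.
\]
\end{proposition}

\begin{proof}
Assume $\|Y(t_0)\|=1$. Let $\mathsf r:\cE\to\cH_\nu$ be restriction to $I$, and let $\iota$ be a bounded linear extension operator, so that $\mathsf r\iota=1$. Apply Lemma \ref{damp} with $\kappa=m/32$ and $Z(t_0)=L_m\iota Y(t_0)$. By Lemma \ref{filter}(c), $\|Z(t_0)\|_\cE\le C\Theta$.

The process $F_mZ$ solves \eqref{ext} with force $F_mu$. Let $X$ solve \eqref{ext} with force $\mathbf 1_IF_mu$ and
\[
X(t_0)=\iota\,\mathsf r\,(F_mL_m-1)\,\iota Y(t_0).
\]
The force in the equation for $F_mZ-X$ vanishes on $I$. Thus
\[
Y=\mathsf r(F_mZ-X)
\]
is a finite energy solution of \eqref{high}, and it has the prescribed initial value.

Lemma \ref{filter}(b),(c) and \eqref{energy} give $\|X(t)\|_\cE\le Ke^{-2m}$ on $[t_0,t_0+1]$. Hence $\|Y(t)\|\le K\Theta$ there. This gives the second estimate, with $C_3=2\nu\log(8\lambda)+1$.

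Next write $F_mZ=F_m(1-\Pi)Z+F_m\Pi Z$. Lemmas \ref{filter}(a) and \ref{damp} give
\[
\|Y(t_0+\tau_m)\|\le Ke^{-2m}+K\Theta\,\delta^{\lfloor\tau_m/\delta\rfloor/4}.
\]
Since $\delta=b(m/32)^{1-\nu}$, we have
\[
\frac14\Big\lfloor\frac{\tau_m}\delta\Big\rfloor\log\frac1\delta\sim\frac{(\nu-1)C_2}{4b\,32^{\nu-1}}\,m\qquad(m\to\infty).
\]
Choose $C_2$ so that the coefficient of $m$ exceeds $C_3+2$. Then $\|Y(t_0+\tau_m)\|\le Ke^{-2m}\le e^{-m}$ for large $m$.
\end{proof}

We now concatenate these solutions. Fix an integer $q\ge2C_3+2$, and an integer $j_0\ge3$ with $2^{j_0}\ge m_0$. For $j=j_0,j_0+1,\dots$, \emph{stage $j$} consists of $q$ successive applications of Proposition \ref{step} with $m=2^j$. It lasts
\[
C_4\,2^{(2-\nu)j}/j,\qquad C_4=qC_2/\log2.
\]
At the start of stage $j>j_0$, the norm of the state is at most $e^{-q2^{j-1}}\|Y_0\|$. Therefore
\begin{equation}\label{stages}
\|Y(t)\|\le e^{C_32^{j_0}}\|Y_0\|\ \text{ in stage }j_0,\qquad
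\|Y(t)\|\le e^{-2^j}\|Y_0\|\ \text{ in stage }j>j_0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}{\rm(i)} and of the upper bound in Theorem \ref{T2}]
For $\nu=2$, the stages cover $[0,\infty)$. If $t$ lies in stage $j$, then $t\le C_4\log(j/(j_0-1))$, that is,
\begin{equation}\label{jt}
j\ge(j_0-1)e^{t/C_4}.
\end{equation}
In particular, $2^j\ge\exp\exp(t/C_4)$. Set $c_*=1/(2C_4)$. With the smallest admissible $j_0$, \eqref{stages} gives the decay in Theorem \ref{T1}(i). The bound for $h$ follows from the trace inequality.

Given $T$ and $\varepsilon$, take instead the least $j_0$ with $2^{(j_0-1)\exp(T/C_4)}\ge\log(1/\varepsilon)$. For small $\varepsilon$ it is admissible, and stage $j_0$ ends before $T$. By \eqref{stages} and \eqref{jt}, $\|Y(T)\|_\cH\le\varepsilon\|Y_0\|_\cH$. Also,
\[
\|h\|_{L^2_{\mathcal F}(0,T;\mathbb R^2)}\le C\sqrt T\,e^{C_32^{j_0}}\|Y_0\|_\cH,\qquad
2^{j_0}\le4\big(\log\tfrac1\varepsilon\big)^{\exp(-T/C_4)}.
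\]
As $c_*<1/C_4$, the upper bound follows for small $\varepsilon$, in either norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For $\nu\ge3$, the stages have total length at most $2C_42^{(2-\nu)j_0}$. Take the least admissible $j_0$ for which this is at most $T$. Then $2^{j_0}\le KT^{-1/(\nu-2)}$. By \eqref{stages}, $Y$ tends to zero in $L^2(\Omega;\cH_\nu)$ at the end of the stages. Its extension by zero is therefore a finite energy solution on $[0,T]$. The bound for $h$ follows from \eqref{stages}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}{\rm(i)}]
The scaling $(x,t)\mapsto(x/\ell,t/\ell^2)$ multiplies $\alpha$ and $\beta$ by positive constants. So we may assume $\overline{\mathcal O}\subset I^n$. Replace \eqref{ext} by the hinged plate on $\widetilde I^n$, with $\cE=(H^2\cap H_0^1)\times L^2$. Its modes are $\prod_i\sin(k_ix_i)$, with $k=(k_1,k')\in(\frac\pi3\mathbb N)^n$ and frequencies $|k|^2$. Let $\Pi$ project onto the modes with $k_1>\kappa$.

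For fixed $k'$, the numbers $\pm|k|^2$ with $k_1>\kappa\ge1$ are at mutual distance at least $2\kappa$. Different values of $k'$ give orthogonal functions of $(x_2,\dots,x_n)$. Hence Lemma \ref{damp} holds with $\delta=b/\kappa$ and forces supported in $\{2\le x_1\le3\}$.

Let $F_m$ and $L_m$ be the operators of Lemma \ref{filter} for $\nu=1$, acting in $x_1$. Then $F_m$ commutes with the plate dynamics. Write $z_{k'}(x_1)$ for the sine coefficients of $z\in H^2\cap H^1_0$ in the other variables. For $J=I$ or $\widetilde I$, the square of the $H^2(J\times\widetilde I^{n-1})$ norm of $z$ is equivalent to
\[
\sum_{k'}\big(\|z_{k'}\|_{H^2(J)}^2+|k'|^4\|z_{k'}\|_{L^2(J)}^2\big).
\]
So Lemma \ref{filter}(c) gives $\|L_m\|\le C\Theta$ and $\|\mathsf r(F_mL_m-1)\|\le Ce^{-2m}$ in the energy norms, where $\mathsf r$ is restriction to $\mathcal O$. Parts (a) and (b) hold coefficient by coefficient. An extension operator $\iota$ exists because $\mathcal O$ is Lipschitz.

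These are all the properties used in Proposition \ref{step}. That proposition therefore holds with $\tau_m=C_2/\log m$, and we conclude by \eqref{stages} and \eqref{jt}.
\end{proof}

\section{A local backward uniqueness estimate}\label{s5}

In this section $(\alpha,\beta)\ne(0,0)$, and no boundary condition is imposed. Let $\mathbb B\subset\mathbb R^n$ be a ball of radius $1/2$, and let $\mathbb B'$ be the concentric ball of radius $1/6$. For the beam, $\mathbb B=I$. Put $\cW=H^{-2}(\mathbb B)\times H^{-4}(\mathbb B)$.

Let $Y\in C([0,T];L^2(\Omega;\cW))$ be adapted, and suppose that $dy=y_t\,dt$ and \eqref{plate} hold when tested against $C_c^\infty(\mathbb B)$. Assume
\[
\sup_{t\le T}\|Y(t)\|_\cW\le M.
\]
Constants may depend on $n$, but not on $Y$, $M$ or $T$. Unmarked norms are those of $L^2(\Omega;\mathbb C)$.

Fix $\chi\in C_c^\infty(\mathbb B)$ equal to $1$ on the concentric ball of radius $5/12$. For $x_0\in\mathbb B'$ and $\re s>0$, define, with bilinear pairings,
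\[
G_s(x)=(4\pi s)^{-n/2}e^{-|x-x_0|^2/(4s)},\qquad
w(t,s)=\langle y(t),\chi G_s\rangle,\qquad v(t,s)=\langle y_t(t),\chi G_s\rangle.
\]
These functions are holomorphic in $s$. All estimates below are uniform in $x_0$. Set
\[
a=10^{-5},\qquad c_0=a/500,\qquad C_1=(\log4)/c_0.
\]

\begin{theorem}\label{bu}
There is $N_0=N_0(n,\alpha,\beta)$ with the following property. Let $0\le t_0<T$, and let $N\ge\max\{N_0,11/(T-t_0)\}$ be a power of $4$. If
\[
\|Y(T)\|_\cW\le M\exp\big(-(4N)^{\exp(C_1(T-t_0))}\big),
\]
then $\|w(t_0,1/N)\|\le Me^{-aN}$ for every $x_0\in\mathbb B'$.
\end{theorem}

We begin with the equation satisfied by $w$. Since $\Delta G_s=\partial_sG_s$,
\begin{equation}\label{ws}
dw=v\,dt,\qquad dv=(-\partial_s^2w+r)\,dt+(\alpha w+\beta v)\,dB,\qquad r=-\langle y,[\Delta^2,\chi]G_s\rangle.
\end{equation}
The commutator has order three and is supported where $|x-x_0|\ge1/4$. With $p=n+5$, differentiation of $G_s$ gives
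\begin{align}
\|w(t,s)\|+\|v(t,s)\|&\le C(1+|s|^{-1})^p\|Y(t)\|_\cW,\label{wb}\\
\|r(t,s)\|&\le CM(1+|s|^{-1})^p\exp\big(-\tfrac1{64}\re\tfrac1s\big).\label{rb}
\end{align}

Fix $0<\rho\le1/16$ and put $s=\rho+i\theta$. As functions of $(t,\theta)$, the quantities in \eqref{ws} solve the stochastic wave equation
\begin{equation}\label{wave}
dw=v\,dt,\qquad dv=(w_{\theta\theta}+r)\,dt+g\,dB,\qquad g=\alpha w+\beta v.
\end{equation}
So do their derivatives in $\theta$, with $r$ replaced by its derivatives. Define
\[
D_j(t,\ell)=\max_{l\le j}\sup_{|\theta|\le\ell}\big(\|\partial_\theta^lw(t,\theta)\|+\|\partial_\theta^lv(t,\theta)\|\big),\qquad
\cR_j=\max_{l\le j}\sup_{t\le T,\ |\theta|\le16\rho}\|\partial_\theta^lr(t,\theta)\|.
\]
For a deterministic wave, the state on an interval determines earlier states only on smaller intervals. With noise, it controls them on larger ones.

\begin{lemma}\label{echo}
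If $0<\delta\le\ell\le8\rho$, $\delta\le t\le T$ and $j\ge0$, then
\[
D_j(t-\delta,\ell+\delta/2)\le K\delta^{-1/2}\big(D_{j+4}(t,\ell)+\cR_{j+4}\big),\qquad K=K(\alpha,\beta).
\]
\end{lemma}

\begin{proof}
By differentiating \eqref{wave}, it suffices to treat $j=0$. The functions $U^\pm=v\pm w_\theta$ satisfy $dU^\pm=(\pm U^\pm_\theta+r)dt+g\,dB$. Integration along characteristics gives
\[
U^\pm(t,\theta)-\int_{t-\sigma}^tr(\tau,\theta\pm(t-\tau))\,d\tau
=U^\pm(t-\sigma,\theta\pm\sigma)+\int_{t-\sigma}^tg(\tau,\theta\pm(t-\tau))\,dB(\tau).
\]
The two terms on the right are orthogonal, because the solution is adapted. So, as long as the characteristic stays in $|\theta|\le16\rho$ and $\sigma\le1$,
\begin{equation}\label{orth}
\|U^\pm(t-\sigma,\theta\pm\sigma)\|^2+\int_0^\sigma\|g(t-\sigma',\theta\pm\sigma')\|^2d\sigma'
\le\big(\|U^\pm(t,\theta)\|+\cR_0\big)^2.
\end{equation}
This bounds $v=(U^++U^-)/2$ in each backward characteristic triangle. Integrating $dw=v\,dt$ then bounds $w$ there. Thus, for $0\le\sigma\le\ell'\le16\rho$ and $\sigma\le t'\le T$,
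\begin{equation}\label{tri}
D_0(t'-\sigma,\ell'-\sigma)\le C\big(D_1(t',\ell')+\cR_0\big).
\end{equation}

We now use the integral in \eqref{orth}. Put $\eta=D_4(t,\ell)+\cR_4$. Apply \eqref{orth} to the derivatives of order at most three, and integrate over $|\theta|\le\ell$. The Sobolev inequality $\sup\|f\|^2\le C\ell^{-1}\int_{-\ell}^\ell(\|f\|^2+\|f'\|^2)\,d\theta$ gives
\[
\int_0^\delta\sum_\pm\sum_{l\le2}\sup_{|\theta|\le\ell}\|\partial_\theta^lg(t-\sigma,\theta\pm\sigma)\|^2\,d\sigma\le C\eta^2.
\]
Choose $\sigma\in[3\delta/4,\delta]$ at which the integrand is at most $C\eta^2/\delta$. Since $\sigma\le\ell$, the translated intervals contain the half intervals $0\le\pm\theta\le\ell+\sigma$. On the corresponding half interval, at time $t-\sigma$, the functions $g$ and $U^\pm$ and their first two derivatives have norm at most $C\delta^{-1/2}\eta$.

We claim that $w$, $w_\theta$ and $w_{\theta\theta}$ have norm at most $K\delta^{-1/2}\eta$ there. If $\beta=0$, this follows from $w=g/\alpha$. If $\beta\ne0$, then
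\[
\pm\beta w_\theta=\alpha w+\beta U^\pm-g,
\]
and $\|w(t-\sigma,0)\|\le C\eta$ by \eqref{tri}. The claim then follows from Gronwall's inequality in $\theta$ and one differentiation of this equation.

As $v=U^\pm\mp w_\theta$, we conclude that $D_1(t-\sigma,\ell+\sigma)\le K\delta^{-1/2}\eta$. Finally, use \eqref{tri} to go from $t-\sigma$ to $t-\delta$. The remaining half-width is $\ell+2\sigma-\delta\ge\ell+\delta/2$.
\end{proof}

We return to the variable $s$. Say that $\mathcal P(t,\rho)$ holds if
\[
\|w(t,s)\|+\|v(t,s)\|\le Me^{-a/\rho}\qquad\text{for }|s-\rho|\le\rho/2.
\]

\begin{lemma}\label{scale}
There is $\rho_0=\rho_0(n,\alpha,\beta)>0$ such that $\mathcal P(t,\rho)$ implies $\mathcal P(t-\tau,4\rho)$ whenever
\[
\rho\le\rho_0,\qquad32\rho\le\tau\le\frac{c_0}{\log(1/\rho)},\qquad\tau\le t\le T.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: going back in time.} Put $q=\lceil4\tau/\rho\rceil$ and $\delta=\tau/q$. Then
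\[
128\le q\le\frac{8c_0}{\rho\log(1/\rho)},\qquad\frac\rho8\le\delta\le\frac\rho4.
\]
Define $\ell_0=\rho/4$ and $\ell_{l+1}=\min\{\ell_l+\delta/2,8\rho\}$, so that $\ell_q=8\rho$. For small $\rho$, the factor $K\delta^{-1/2}$ in Lemma \ref{echo} is at most $1/(2\rho)$. Applying that lemma $q$ times gives
\begin{equation}\label{iter}
D_0(t-\tau,8\rho)\le\rho^{-q}\big(D_{4q}(t,\rho/4)+\cR_{4q}\big).
\end{equation}

If $s$ is within $\rho/4$ of the segment $\rho+i[-16\rho,16\rho]$, then $\re(1/s)\ge1/(400\rho)$. Since $a<1/(64\cdot400)$, \eqref{rb} gives $\|r\|\le Me^{-a/\rho}$ there for small $\rho$. We combine this bound and $\mathcal P(t,\rho)$ with Cauchy's estimates on circles of radius $\rho/4$. As $4q\le1/\rho$,
\[
D_{4q}(t,\rho/4)+\cR_{4q}\le2(4q)!\,(4/\rho)^{4q}Me^{-a/\rho}\le2\rho^{-12q}Me^{-a/\rho}.
\]
Now $13q\log(1/\rho)\le104c_0/\rho$ and $104c_0<a/4$. Hence \eqref{iter} yields, for small $\rho$,
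\begin{equation}\label{seg}
D_0(t-\tau,8\rho)\le Me^{-3a/(4\rho)}.
\end{equation}

\emph{Step 2: changing the scale.} Consider the holomorphic function
\[
\Phi(s)=\Big(\frac s{1+s}\Big)^p\big(w(t-\tau,s),v(t-\tau,s)\big).
\]
By \eqref{wb}, its norm is at most $CM$ for $\re s>0$. On the segment $\rho+i[-8\rho,8\rho]$, its norm obeys the bound in \eqref{seg}.

From any point of the disc $|s-4\rho|\le2\rho$, this segment is seen under an angle of at least $2\arctan(6/5)>\pi/2$. Its harmonic measure in the half plane $\re s>\rho$ is thus at least $1/2$. Since $\log\|\Phi\|$ is subharmonic and bounded above, $\|\Phi\|\le CMe^{-3a/(8\rho)}$ on the disc. Hence, on that disc and for small $\rho$,
\[
\|w(t-\tau,s)\|+\|v(t-\tau,s)\|\le C\rho^{-p}Me^{-3a/(8\rho)}\le Me^{-a/(4\rho)}.
\]
This is $\mathcal P(t-\tau,4\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bu}]
Write $N=4^{J_0}$ and put $J=\lfloor(J_0+1)e^{C_1(T-t_0)}\rfloor>J_0$. The hypothesis gives $\|Y(T)\|_\cW\le M\exp(-4^J)$. By \eqref{wb}, $\mathcal P(T,4^{-J})$ holds if $N_0$ is large.

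For $\rho=4^{-j}$ with $j>J_0$, Lemma \ref{scale} allows any time step $\tau_j\in[32\cdot4^{-j},1/(C_1j)]$. These intervals are nonempty if $N_0$ is large. Moreover,
\[
\sum_{j=J_0+1}^J32\cdot4^{-j}\le\frac{11}N\le T-t_0\le\frac1{C_1}\log\frac{J+1}{J_0+1}\le\sum_{j=J_0+1}^J\frac1{C_1j}.
\]
So the steps can be chosen with sum $T-t_0$. Applying the lemma for $j=J,J-1,\dots,J_0+1$ gives $\mathcal P(t_0,1/N)$.
\end{proof}

\section{Proof of the lower bounds}\label{s6}

We keep the setting of Section \ref{s5}, with $M\ge2$. Suppose that $\bar y=\E y$ satisfies
\begin{equation}\label{nz}
\bar y(t_0)\ne0\quad\text{as a distribution on }\mathbb B'
\end{equation}
for some $t_0\in[0,T)$. As a function of $x_0$, $\E w(t_0,1/N)$ equals $e^{\Delta/N}(\chi\bar y(t_0))$, which tends to $\bar y(t_0)$ in $\mathcal D'(\mathbb B')$. Hence there are $b>0$ and $N_1$, depending only on $\bar y(t_0)$, such that
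\[
\sup_{x_0\in\mathbb B'}\|w(t_0,1/N)\|\ge b\qquad\text{for }N\ge N_1.
\]
Let $N$ be the least power of $4$ that is at least
\[
\max\big\{N_0,\ N_1,\ 11/(T-t_0),\ a^{-1}\log(2M/b)\big\}.
\]
Then $Me^{-aN}\le b/2$. The conclusion of Theorem \ref{bu} fails, so its hypothesis fails too. Therefore
\begin{equation}\label{lower}
\|Y(T)\|_\cW\ge\exp\Big(-(K_1\log M)^{\exp(C_1T)}\Big).
\end{equation}
Here $K_1$ depends only on $n$, $\alpha$, $\beta$, $\bar y(t_0)$ and a positive lower bound for $T-t_0$.

\begin{proof}[Proof of the lower bound in Theorem \ref{T2}]
Fix $Y_0$ of unit norm with $y_0\not\equiv0$ on $(1/3,2/3)$, and take $t_0=0$. By Lemma \ref{wp}, we may take $M=2+Ke^{KT}(1+\|h\|)$. If $\|Y(T)\|_\cW\le\varepsilon$, then \eqref{lower} gives
\[
K_1\log M\ge\big(\log\tfrac1\varepsilon\big)^{\exp(-C_1T)},
\]
with $K_1$ independent of $h$. The assertion follows for small $\varepsilon$, with $C_*=\max\{2C_1,c_*\}$. It then also holds for the stronger norm of $\cH$.
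\end{proof}

\begin{proof}[Proof of Theorems \ref{T1}{\rm(ii)} and \ref{T4}{\rm(ii)}]
For the beam, put $\mathcal O=\mathbb B=I$. For the plate, rescale so that $\mathcal O$ contains a ball $\mathbb B$ of radius $1/2$.

We first show that, for every $\tau>0$, \eqref{nz} holds for some $t_0\in(0,\tau)$. We use Holmgren's theorem in the following form \cite[Theorem 8.6.8]{Ho}. Let $X_1\subset X_2$ be open convex sets, and suppose that every characteristic hyperplane of a constant coefficient operator that meets $X_2$ also meets $X_1$. Then a distribution solution of the homogeneous equation in $X_2$ that vanishes in $X_1$ vanishes in $X_2$.

The mean satisfies $\bar y_{tt}+\Delta^2\bar y=0$, whose characteristic hyperplanes are $\{t=\text{const}\}$. Suppose that $\bar y=0$ on $(0,\tau)\times\mathbb B'$. Holmgren's theorem, applied along chains of balls, gives $\bar y=0$ on $(0,\tau)\times\mathcal O$. By continuity at $t=0$, we get $Y_0=0$, a contradiction.

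Given $T>0$, choose such a $t_0<T$. Then \eqref{lower} shows that $\|Y(T)\|_\cW>0$.

For the behavior at infinity, fix such a $t_0<1$ and let $T\ge2$. By \eqref{apriori} for the beam, and by assumption for the plate, we can take $\log M\le K_2T$ with $K_2$ independent of $T$. Then \eqref{lower} gives
\[
\|Y(T)\|_\cW\ge\exp\Big(-\exp\big(e^{C_1T}\log(K_1K_2T)\big)\Big).
\]
For large $T$, this exceeds any fixed multiple of $\exp(-\exp\exp(2C_1T))$. This proves Theorem \ref{T1}(ii) and, after undoing the scaling, Theorem \ref{T4}(ii).
\end{proof}

\end{document}
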